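# Reward-Irrelevant Information and the Optimality Gap of Active Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected free energy (EFE) pays an agent for all the information it gains, while the Bayes optimal policy values only information that improves later decisions. We ask: *how does information of zero value change the optimality gap of EFE?* We answer this for Gaussian bandits in which each arm also shows noisy views of a hidden distractor that is independent of all rewards. Let $H$ be the planning horizon. Without distractors, the gap at the best temperature is asymptotic to an explicit constant times $H^{1/3}$, and no deterministic annealing schedule improves this order. Distractors can reduce it. We determine the order of the regret for all sublinear power-law growth rates of irrelevant information. When this information grows like the square root of the number of observations, the regret is of order $\log^2H$, as for the Bayes optimal policy. We also find the best order attainable with a given number of irrelevant dimensions, and we construct distractors that make EFE asymptotically Bayes optimal.

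## 1 Introduction

Active inference agents score an action by adding its pragmatic value to its epistemic value. Wei (2024) showed that this amounts to solving a belief MDP with open-loop dynamics and reward

$$R^{EFE}(b,a)=\underbrace{R(b,a)}_{\text{Pragmatic value}}+\frac1\lambda\underbrace{IG(b,a)}_{\text{Epistemic value}},\tag{1}$$

where $IG$ is expected information gain and $\lambda$ is a temperature parameter. An open-loop planner ignores the value of future observations. Wei argued that the epistemic term compensates for this omission, so that EFE approximates the Bayes optimal policy at a suitable temperature, provided that the agent is not distracted by information.

Distraction can be studied in isolation. Add to an environment some hidden variables that the agent can learn about but that have no bearing on reward. The Bayes optimal value, the open-loop value and the value of information all stay the same. Only the epistemic value changes. This leads to our question:

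*How does reward-irrelevant information change the optimality gap of EFE, when the temperature is chosen as well as possible?*

One might expect that it can only do harm. In Gaussian bandits, we find the following:

> *EFE comes close to the Bayes optimal regret only if it is distracted, and by the right amount.*

We first reduce the EFE policy to an index policy. We then split its regret into the cost of exploring and the cost of settling on a wrong arm, and bound both from above and below. Without distractors the two costs balance at order $H^{1/3}$. If every arm also displays a noisy view of its own random Brownian curve, they balance at order $\log^2H$, although the curves say nothing about reward.

The closest earlier work is by Kandemir and Çelikok (2026), who build on Kolter and Ng (2009). They observe that information gain decays like $1/n$ in the number of observations, while estimation error decays like $1/\sqrt n$. They prove linear regret at fixed weights, identify the square root as the critical power of information gain, and obtain regret of order $\sqrt H$, up to logarithms, by changing the objective accordingly. For additive objectives such as (1), the guarantees of Hao and Lattimore (2022) and Li et al. (2026) also have square-root order. Those results cover broader models than ours. In our model we keep the objective unchanged, optimize over all temperatures, and obtain matching upper and lower bounds. All proofs are in the appendix.

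## 2 Background

### 2.1 Belief MDPs and Active Inference

Consider a POMDP with discount factor $\gamma$ and horizon $H=1/(1-\gamma)$. Let $J(\pi)$ be the expected discounted reward of a policy. Following Wei (2024), we compare three policies:

- The Bayes optimal policy $\pi^*$ solves the belief MDP with reward $R(b,a)$ and Bayesian belief updates.
- The naive policy $\pi^{open}$ uses the same reward, but plans with the open-loop update $b'(s')=\int P(s'|s,a)\,b(ds)$.
- The EFE policy $\pi^{EFE}_\lambda$ plans with the open-loop update and reward (1).

All three update their beliefs by Bayes' rule when deployed. The value of information is the difference between the value functions of the first two belief MDPs. We write $\eta=1/\lambda>0$.

### 2.2 Gaussian Bandits with Distractors

There are $K\ge2$ arms. Arm $i$ has a hidden mean $\theta_i\sim\mathcal N(0,1)$ and a hidden *distractor* $(\zeta_{ij})_{j\ge1}$, where $\zeta_{ij}\sim\mathcal N(0,\kappa_{ij})$ and $\sum_j\kappa_{ij}<\infty$. These variables are independent and do not change over time. Pulling arm $i$ reveals

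$$r=\theta_i+\text{noise},\qquad z_j=\zeta_{ij}+\text{noise}\quad(j\ge1),$$

with fresh independent standard normal noises. The reward is $r$, and the POMDP state consists of $\theta$, $\zeta$ and the last action. The agent knows this model. Setting every $\kappa_{ij}=0$ gives the bandit without distractors.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\theta^*=\max_i\theta_i$. Define

$$M_K=\mathbb E\theta^*=K(K-1)\int\varphi^2\Phi^{K-2},\qquad \mathrm{Reg}(\pi)=HM_K-J(\pi).$$

The optimality gap is $J(\pi^*)-J(\pi)=\mathrm{Reg}(\pi)-\mathrm{Reg}(\pi^*)$.

Throughout, $K$ is fixed and $H$ is sufficiently large. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $K$ unless stated otherwise.

Our benchmark is the classical rate of Lai (1987); see Chang and Lai (1987) for discounting. We include a proof for our setting.

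**Proposition 2.1.** (Bayes optimal regret) $\mathrm{Reg}(\pi^*)=(\tfrac12M_K+o(1))\log^2H$.

## 3 EFE as an Index Policy

After $n$ pulls, the posterior of $\theta_i$ has some mean $m_i(n)$ and variance $v_n=1/(n+1)$.

**Proposition 3.1.** (Effect of distractors) *The Bayes optimal value, the open-loop value and the value of information do not depend on the distractors. At pull counts $n_1,\dots,n_K$, the EFE policy selects an arm maximizing $m_i(n_i)+\eta g_i(n_i)$, where*

$$g_i(n)=\frac12\log(1+v_n)+\frac12\sum_j\log\Big(1+\frac{\kappa_{ij}}{1+n\kappa_{ij}}\Big).\tag{2}$$

We break ties by arm label.

We say that arm $i$ has *distraction exponent* $\beta_i\in[0,1)$ if $g_i(n)\asymp v_n^{1-\beta_i}$, with constants that may depend on its distractor. For $\beta_i>0$, the information gathered in $n$ pulls then has order $n^{\beta_i}$.

Absent and finite-dimensional distractors have exponent $0$. Variances $\kappa_{ij}\asymp j^{-1/\beta}$ give exponent $\beta$, because $\sum_j(n+j^{1/\beta})^{-1}\asymp v_n^{1-\beta}$. In particular, a Brownian bridge observed in white noise has $\kappa_{ij}=(\pi j)^{-2}$ and exponent $1/2$.

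## 4 Analyzing Index Policies

In this section, the policy selects the largest index $X_i(n)=m_i(n)+B_i(n)$. Each bonus $B_i$ is a deterministic nonincreasing sequence with limit zero.

The sequence $m_i(n)$ is a centered Gaussian martingale with variance $1-v_n$ and limit $\theta_i$. We may therefore take independent standard Brownian motions $W_i$ with

$$\theta_i=W_i(1),\qquad m_i(n)=W_i(1)-W_i(v_n).$$

Define the *undershoot* $\xi_i$ and the lowest index $L_i$ by

$$\xi_i=\sup_{n\ge0}\,[W_i(v_n)-B_i(n)]\ge0,\qquad L_i=\inf_nX_i(n)=\theta_i-\xi_i .$$

Let $N_i$ be the total number of pulls of arm $i$, and let $t_{i,n}\ge n$ be the time of its $(n+1)$st pull.

**Lemma 4.1.** (Regret decomposition) *Almost surely, exactly one arm $w$ is pulled infinitely often, and*

$$X_i(N_i)\le L_w,\qquad L_w\le X_i(n)\ \text{ for } n<N_i\qquad(i\ne w).\tag{3}$$

*In particular $L_w=\max_iL_i$. With $\ell=\mathbb E[\theta^*-\theta_w]$,*

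$$\mathrm{Reg}=\underbrace{H\ell}_{\text{Lock-in cost}}+\underbrace{\sum_{i,n}\mathbb E\big[\gamma^{t_{i,n}}(\theta_w-\theta_i);\ i\ne w,\ N_i>n\big]}_{\text{Exploration cost}}\ \ge\ H\ell.\tag{4}$$

The agent thus settles on the arm maximizing $\theta_i-\xi_i$. Larger bonuses reduce the undershoot but prolong exploration. The next two lemmas quantify these effects.

**Lemma 4.2.** (Upper bound) *Let $\bar\xi=(\sum_i\mathbb E\xi_i^2)^{1/2}$. Then $\ell\le C\bar\xi^2$, and*

$$\mathrm{Reg}\le C\Big[H\bar\xi^2+\sum_{i,n}\gamma^n\min\{1,B_i(n)^2\}+\log H\Big].$$

**Lemma 4.3.** (Lower bounds) *Fix an arm $i$ and let $T=\lceil H\rceil$.*

*(a) If $B_i(n)\le\sqrt{v_n}$ for some $n\ge1$, then $\ell\ge cv_n$.*

*(b) $\ell\ge c\exp(-CB_i(1)^2)$.*

*(c) Let $n_0\le T$, and let $y_0\ge\dots\ge y_{n_0}>0$ satisfy $y_n\le B_i(n)-\max_jB_j(T)$. If*

$$\mathbb P\big(W_i(v_n)>y_n/2\text{ for some }n\le n_0\big)\le1/4,$$

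*then $\mathrm{Reg}\ge c\sum_{n\le n_0}\min\{1,y_n^2\}$.*

By (b), the naive policy has regret of order $H$. So does EFE when both the temperature and the distractors are held fixed.

## 5 Distraction and the Optimality Gap

### 5.1 EFE without Distractors

**Theorem 5.1.** (Cube-root gap) *Suppose there are no distractors. If $\eta\to\infty$ and $\eta/H\to0$, then*

$$\mathrm{Reg}(\pi^{EFE}_{\lambda})=(1+o(1))\Big[\frac{(K-1)\eta}{2}+\frac{M_KH}{2\eta^2}\Big].\tag{5}$$

*Moreover,*

$$\inf_\lambda\big[J(\pi^*)-J(\pi^{EFE}_\lambda)\big]=\big(\tfrac34+o(1)\big)\big(2M_K(K-1)^2H\big)^{1/3},$$

*and $\lambda=\big((K-1)/(2M_KH)\big)^{1/3}$ attains this asymptotically.*

Intuitively, an arm that is worse than the best by $\Delta$ is pulled about $\eta/(2\Delta)$ times, at total cost $\eta/2$. The undershoot has size $1/\eta$, so the agent makes a permanent error of that size with probability of order $1/\eta$.

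Varying the temperature over time does not remove this trade-off.

**Proposition 5.2.** (Annealing) *Suppose there are no distractors and the agent follows $\pi^{EFE}_{\lambda_t}$ at time $t$. For every deterministic schedule $(\lambda_t)$, which may depend on $H$ and need not be monotone, $\mathrm{Reg}\ge cH^{1/3}$.*

### 5.2 Main Result: Irrelevant Information Can Close the Gap

**Theorem 5.3.** (Regret under distraction) *Fix distractors with exponents $\beta_i\in[0,1)$. Let $\beta=\min_i\beta_i$ and $\beta'=\max_i\beta_i$. Up to constants depending on $K$ and the distractors, $\inf_\lambda\mathrm{Reg}(\pi^{EFE}_\lambda)$ is as follows.*

| Exponents | Regret at the best temperature |
|---|---|
| $\beta'<\frac12$ | $H^{(1-2\beta)/(3-2\beta-2\beta')}$ |
| $\beta<\frac12=\beta'$ | $\big(H^{1-2\beta}\log H\big)^{1/(2-2\beta)}$ |
| $\beta<\frac12<\beta'$ | $H^{(\beta'-\beta)/(1-\beta)}$ |
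| $\beta=\beta'=\frac12$ | $\log^2H$ |
| $\beta\ge\frac12,\ \beta'>\frac12$ | $H^{2\beta'-1}\log H$ |

By Proposition 2.1, the optimality gap has the listed order in the four polynomial cases. In the remaining case, EFE is within a constant factor of the Bayes optimal regret.

When all arms share the exponent $\beta$, the power of $H$ falls from $1/3$ at $\beta=0$ to zero at $\beta=1/2$, and then rises. In general, distractors improve the order exactly when

$$\beta'<\min\{2\beta,\ (1+2\beta)/3,\ 2/3\}.$$

They help because they can slow the decay of epistemic value until it matches the estimation error $\sqrt{v_n}$.

We next allow the distractor variances to depend on $H$, and ask how many irrelevant dimensions are needed.

**Theorem 5.4.** (Best distractors)

*(a) Allow each arm at most $d-1$ nonzero variances $\kappa_{ij}$. Uniformly in $d\ge1$,*

$$\inf_{\kappa,\lambda}\mathrm{Reg}(\pi^{EFE}_\lambda)\asymp(H/d^2)^{1/3}+\log^2H .$$

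*(b) With no limit on dimension, there are variances, depending only on $H$ and common to all arms, such that at $\lambda=1$*

$$\mathrm{Reg}(\pi^{EFE}_1)/\mathrm{Reg}(\pi^*)\to1 .$$

Thus order $\sqrt H/\log^3H$ irrelevant dimensions per arm are necessary and sufficient to match the Bayes optimal regret up to a constant factor.

## 6 Discussions

### 6.1 Exploration Bonuses and Index Policies

Marković et al. (2021) found empirically that active inference is inefficient over long horizons in stationary bandits. Theorem 5.1 measures how much inefficiency remains after tuning. Chen and Lu (2023) give frequentist guarantees for bonuses that decay faster than $1/\sqrt n$, using prior knowledge of the reward gaps.

Describing an index policy through the running minima of its indices is classical (Weber, 1992), and Bayati et al. (2020) analyze greedy policies through the lowest value of an empirical mean. Lemma 4.1 adapts this idea.

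Random network distillation (Burda et al., 2019) and coin-flip pseudocounts (Lobel et al., 2023) deliberately build exploration bonuses from reward-irrelevant prediction problems. Our positive results have a similar mechanism, which here arises from exact Bayesian information gain. In the other direction, Kandemir and Çelikok (2026) give an example in which curiosity about observations lures an agent to a worse action. Theorem 5.3 locates the boundary between help and harm in our model.

### 6.2 Objective Specification in Active Inference

Our results do not contradict the bound of Wei (2024), which assumes $IG\ge2$ at all visited beliefs. They concern environments in which information gain vanishes as the agent learns. There, a suitable temperature alone need not bring EFE close to the Bayes optimal regret.

The choice of which hidden variables to model is therefore part of the objective. Removing the Brownian distractors from the agent's model loses nothing of decision-theoretic value, yet it raises the best attainable EFE regret from order $\log^2H$ to order $H^{1/3}$.

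Our proofs use independent Gaussian arms, static hidden parameters and deterministic action selection. We do not claim the same rates for general POMDPs.

## 7 Conclusion

We determined how the optimality gap of EFE depends on reward-irrelevant information in Gaussian bandits. Information gain about the rewards alone reduces the naive policy's linear gap to order $H^{1/3}$. Information of zero value can reduce the regret the rest of the way to the Bayes optimal level, including its leading constant.

## References

- M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.
- Y. Burda, H. Edwards, A. Storkey, and O. Klimov. Exploration by random network distillation. *ICLR*, 2019.
- F. Chang and T. L. Lai. Optimal stopping and dynamic allocation. *Advances in Applied Probability*, 19, 1987.
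- H. H. H. Chen and J. Lu. Little exploration is all you need. arXiv:2310.17538, 2023.
- B. Hao and T. Lattimore. Regret bounds for information-directed reinforcement learning. *NeurIPS*, 2022.
- M. Kandemir and M. M. Çelikok. What information buys in active inference. arXiv:2610.19046, 2026.
- J. Z. Kolter and A. Y. Ng. Near-Bayesian exploration in polynomial time. *ICML*, 2009.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15, 1987.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Li, A. Parashar, E. Zhou, and C. Fan. Curiosity is knowledge: Self-consistent learning and no-regret optimization with active inference. arXiv:2602.06029, 2026.
- S. Lobel, A. Bagaria, and G. Konidaris. Flipping coins to estimate pseudocounts for exploration in reinforcement learning. *ICML*, 2023.
- D. Marković, H. Stojić, S. Schwöbel, and S. J. Kiebel. An empirical evaluation of active inference in multi-armed bandits. arXiv:2101.08699, 2021.
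- R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.
- R. Wei. Value of information and reward specification in active inference and POMDPs. arXiv preprint, August 2024.

## A Appendix

We write $Z$ for a standard normal variable, $T=\lceil H\rceil$, and $\theta^{-i}=\max_{j\ne i}\theta_j$. Note that $\mathbb E\varphi(\theta^{-i})=M_K/K$ and $\gamma^{KT}\ge c$.

### A.1 Proofs for Sections 2 and 3

**Proof of Proposition 3.1.** Draw all observations of each arm in advance. The distractor observations are independent of $\theta$ and of the rewards. A policy that uses them is therefore a randomized policy for the bandit without distractors, so the Bayes optimal value is unchanged.

The open-loop update leaves the belief over $(\theta,\zeta)$ fixed. Hence the continuation value in either open-loop belief MDP does not depend on the action, and the optimal action maximizes the immediate reward. The naive value is $H\max_im_i(n_i)$, which does not involve the distractors.

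Finally, observing a Gaussian variable of variance $u$ in unit noise gives information $\frac12\log(1+u)$. Summing over independent coordinates gives (2). ∎

**Proof of Proposition 2.1.** The upper bound follows from Proposition 3.1 and inequality (12) below, whose proof does not use this proposition.

For the lower bound, take a policy with $\mathrm{Reg}\le\log^3H$. Fix $\epsilon\in(0,1/4)$ and let $\tau=\lceil\epsilon H\rceil$. Given $\theta$, let $\nu_i(\theta)$ be the expected number of pulls of arm $i$ before $\tau$, and let $\mathcal R(\theta)=\sum_i(\theta^*-\theta_i)\nu_i(\theta)$. Then $\mathrm{Reg}\ge(1-\epsilon)\mathbb E\mathcal R$.

Fix $i$, put $\Delta=\theta^{-i}-\theta_i$ and $x=H\Delta^2$, and define

$$D=\{H^{-1/2+\epsilon}\le\Delta\le H^{-\epsilon},\ |\theta^{-i}|\le1/\epsilon\}.$$

Call $\theta\in D$ *bad* if $\nu_i(\theta)\le2(1-\epsilon)(1+\epsilon)^{-2}\Delta^{-2}\log x$. Let $\theta'$ be obtained by replacing $\theta_i$ with $\theta^{-i}+\epsilon\Delta$. For bad $\theta$, the KL divergence between the laws of the history under $\theta$ and $\theta'$ is $\nu_i(\theta)(1+\epsilon)^2\Delta^2/2\le(1-\epsilon)\log x$.

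The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Let $A$ be the event that arm $i$ is pulled at least $\tau/2$ times before $\tau$. For bad $\theta$, Markov's inequality gives $\mathbb P_\theta(A)\le4\log x/(\epsilon x)$. Since $x\ge H^{2\epsilon}$, for large $H$ we get $\mathbb P_{\theta'}(A^c)\ge x^{\epsilon-1}/4$. Hence

$$\mathcal R(\theta')\ge\epsilon^2H^{2\epsilon^2}/(8\Delta).$$

The map $\theta\mapsto\theta'$ is injective, has absolute Jacobian $\epsilon$, and changes the prior density by a bounded factor on $D$. Therefore $\mathbb E[\Delta^{-1};\text{bad}]\le C_\epsilon H^{-2\epsilon^2}\log^3H$, and

$$\mathbb E[\Delta\nu_i;D]\ge\frac{2(1-\epsilon)}{(1+\epsilon)^2}\,\mathbb E[\Delta^{-1}\log x;D]-o(1).$$

Integrating over $\Delta$ gives

$$\mathbb E[\Delta^{-1}\log x;D]=\big(\mathbb E[\varphi(\theta^{-i});|\theta^{-i}|\le1/\epsilon]+o(1)\big)\,\frac{1-4\epsilon}{4}\log^2H .$$

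Sum over $i$ and let $\epsilon\to0$. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** If arm $i$ is pulled infinitely often, its index tends to $\theta_i$. Two such arms would have equal means, so $w$ is almost surely unique, and $X_i(N_i)\le\theta_w$ for $i\ne w$. Whenever $i$ is pulled, its index is at least that of $w$. This gives the second inequality in (3).

Suppose $X_i(N_i)>L_w$. Then $\theta_w>L_w$, so $L_w=X_w(k)$ for some $k$. When $w$ is pulled at count $k$, arm $i$ has a count $n$ with $X_i(n)\le L_w$, and so $n<N_i$. When $i$ is later pulled at count $n$, arm $w$ has a count $k'\ge1$ with $L_w\le X_w(k')\le X_i(n)\le L_w$. Such an equality has probability zero, because arms are independent and indices at positive counts have densities. This proves (3).

The identity in (4) follows from $\theta^*-\theta_{a_t}=(\theta^*-\theta_w)+(\theta_w-\theta_{a_t})$. By martingale convergence, the conditional mean of $\theta_i$ given the entire history is $\theta_w$ for $i=w$ and $m_i(N_i)\le\theta_w$ otherwise. Hence $\mathbb E\theta_{a_t}\le\mathbb E\theta_w$ for every $t$, which gives the inequality. ∎

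**Proof of Lemma 4.2.** If $i$ is the best arm and $w=j\ne i$, then $L_i\le L_j$ gives $0\le\theta_i-\theta_j\le\xi_i$. Since $\theta_j$ is independent of arm $i$ and has bounded density, this pair contributes at most $C\mathbb E\xi_i^2$ to $\ell$.

Next let $a_{i,n}=\mathbb E[|\theta_w-\theta_i|;\ i\ne w,\ N_i>n]$, and abbreviate $B=B_i(n)$ and $v=v_n$. Clearly $a_{i,n}\le C$. We claim that

$$a_{i,n}\le\frac{M_K}{2K}B^2+C\min\{1,B^3\}+C(B+\sqrt v)(\sqrt v+\bar\xi).\tag{6}$$

This is immediate if $n=0$ or $B>1$, so assume otherwise. Put

$$S=\sup_{u\le v}|W_i(u)|,\qquad\Xi=\sum_{j\ne i}\xi_j,\qquad Y=\max_{j\ne i}L_j-m_i(n).$$

On the event defining $a_{i,n}$, we have $Y=L_w-m_i(n)$. By (3),

$$m_i(n)-2S\le m_i(N_i)\le L_w\le m_i(n)+B.$$

Thus $-2S\le Y\le B$ and $|\theta_w-\theta_i|\le Y^++\Xi+3S$. It follows that

$$a_{i,n}\le\mathbb E[Y;\,0\le Y\le B]+\mathbb E[\Xi+3S;\,-2S\le Y\le B].$$

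The variable $m_i(n)\sim\mathcal N(0,1-v)$ is independent of $S$ and the other arms, and has density at most $1$. So the second term is at most $\mathbb E[(\Xi+3S)(B+2S)]\le C(B+\sqrt v)(\sqrt v+\bar\xi)$.

For the first term, note that $|\max_{j\ne i}L_j-\theta^{-i}|\le\Xi$. The normal density is Lipschitz in its argument and its variance when the variance lies in $[1/2,1]$. Hence the density of $Y$ on $[0,B]$ is at most $M_K/K+C(B+v+\bar\xi)$. This proves (6).

Together with $a_{i,n}\le C$, (6) gives $a_{i,n}\le C(\min\{1,B^2\}+v+\bar\xi^2)$. Substitute this in (4), using $t_{i,n}\ge n$ and $\sum_n\gamma^nv_n\le C\log H$. ∎

**Proof of Lemma 4.3.**

*(a)* Let $\xi_j'=\sup_{k\ge1}[W_j(v_k)-B_j(k)]\ge0$, which depends only on $W_j$ on $[0,1/2]$. Put $p=\mathbb P(Z\ge2)$. The hypothesis gives $\mathbb P(\xi_i'\ge\sqrt{v_n})\ge p$.

Let $\delta$ be the largest number such that $\mathbb P(\xi_j'\ge\delta)\ge p$ for some arm $j$, and call that arm $1$. Then $\delta\ge\sqrt{v_n}$, and $\delta\le3$ by the reflection principle. Maximality gives $\mathbb P(\xi_2'>\delta)\le p$, so the event

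$$E_2=\{\xi_2'\le\delta,\ |W_2(1/2)|\le3\}$$

has probability at least $1/2$.

Put $u=\delta^2/100$. The events $\{\sup_{[0,u]}|W_1|\ge\delta/2\}$ and $\{|W_1(1/2)|>3\}$ have total probability below $p/2$. Hence, with probability at least $p/2$,

$$\max_{k\ge1:\,v_k>u}[W_1(v_k)-W_1(u)-B_1(k)]\ge\delta/2,\qquad|W_1(1/2)-W_1(u)|\le5 .$$

This event is independent of $W_1(u)$, which lies in $[3\delta,4\delta]$ with probability $\mathbb P(30\le Z\le40)$. So $E_1=\{\xi_1'\ge3\delta,\ |W_1(1/2)|\le17\}$ has probability at least $c$.

Condition on the paths of $W_1,W_2$ on $[0,1/2]$. On $E_1\cap E_2$, the means $\theta_1,\theta_2$ are independent with densities bounded below on $[-5,-1]$. With conditional probability at least $c\delta$,

$$\theta_2\in[-5,-4],\qquad\theta_1-\theta_2\in[\delta/2,\delta],\qquad\theta_j\le-5\quad(j\ge3).$$

Since $\theta_2<0$, we then have $\xi_2=\xi_2'$. Thus $L_1\le\theta_2-2\delta<L_2$, so $w\ne1$ and $\theta^*-\theta_w\ge\delta/2$. Therefore $\ell\ge c\delta^2\ge cv_n$.

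*(b)* Put $B=B_i(1)$. By independence, with probability at least $ce^{-CB^2}$,

$$m_i(1)\in[-B-4,-B-3],\qquad W_i(1/2)\ge B+6,\qquad\sup_{[0,1]}|W_j|\le1\quad(j\ne i).$$

On this event $\theta_i\ge2$ and $L_i\le-3$, while $\theta_j\le1$ and $L_j\ge-2$ for $j\ne i$. Hence $\theta^*-\theta_w\ge1$.

*(c)* The event $G=\{0\le\theta_i\le1,\ W_i(v_k)\le y_k/2\text{ for all }k\le n_0\}$ has probability at least $0.34-0.25$. For $n\le n_0$, let $G_n$ be the event that $G$ holds and

$$0<\theta^{-i}-\theta_i<\min\{1,y_n/2\},\qquad m_j(T)\le\theta^{-i}\quad(j\ne i).$$

Given $\theta_j$, the variable $m_j(T)$ is Gaussian with mean $(1-v_T)\theta_j$. So when $\theta^{-i}\ge0$, the last condition has conditional probability at least $2^{1-K}$. Also, $\theta^{-i}$ is independent of arm $i$ and has density bounded below on $[0,2]$. Hence $\mathbb E[\theta^*-\theta_i;G_n]\ge c\min\{1,y_n^2\}$.

On $G_n$, for $k\le n$ and $j\ne i$,

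$$X_i(k)\ge\theta_i+B_j(T)+y_k/2>\theta^{-i}+B_j(T)\ge X_j(T).$$

No other arm can therefore exceed $T$ pulls before the $(n+1)$st pull of $i$, so $t_{i,n}\le KT$. Summing the regret of these pulls proves the claim. ∎

### A.3 Helpful Estimates

**Lemma A.1.** (Undershoot) *Let $q\in(0,1)$ and $x_k\ge0$. Suppose $B_i(n)\ge x_kq^{k/2}$ whenever $q^{k+1}<v_n\le q^k$. Then*

$$\mathbb E\xi_i^2\le\sum_{k\ge0}q^ke^{-x_k^2/2}.\tag{7}$$

*In particular, if $B_i(n)\ge xv_n^\alpha$ for all $n$, with $x>0$, then*

$$\mathbb E\xi_i^2\le C_\alpha x^{-2/(2\alpha-1)}\quad(\alpha>1/2),\qquad\mathbb E\xi_i^2\le2e^{-x^2/4}\quad(\alpha\le1/2).\tag{8}$$

*Proof.* By the reflection principle, the supremum over the $k$th block is stochastically at most $q^{k/2}(|Z|-x_k)$. The inequality $\mathbb P(|Z|>x+y)\le e^{-x^2/2}\mathbb P(|Z|>y)$ for $x,y\ge0$ gives $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$. Summing over blocks proves (7).

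For (8), take $q=1/2$. If $\alpha\le1/2$, use $x_k=x/\sqrt2$. Otherwise use $x_k=x2^{-\alpha-k(\alpha-1/2)}$ and put $u_k=2^{-k}x^{2/(2\alpha-1)}$. The sum in (7) becomes $x^{-2/(2\alpha-1)}\sum_ku_k\exp(-c_\alpha u_k^{2\alpha-1})$, and the last sum is bounded uniformly in $x$. ∎

**Lemma A.2.** (Bounded dimension) *If each arm has at most $d-1$ nonzero distractor variances, the EFE policy satisfies*

$$\mathrm{Reg}\ge\frac{cH}{(1+\eta d)^2},\qquad\text{and}\qquad\mathrm{Reg}\ge c\min\{\eta,H\}\ \text{ if }\eta\ge64 .$$

*Proof.* For $n\ge1$, (2) gives $g_i(n)\le d/(2n)\le dv_n$. The first bound follows from (4) and Lemma 4.3(a) with $n=\lceil(1+\eta d)^2\rceil$.

For the second, choose $i$ maximizing $B_i(T)$, and let $n_0+1=\lfloor\min\{\eta,H\}/64\rfloor$. Every term in (2) is nonincreasing in $n$. Keeping only the first term, for $n\le n_0$ we get

$$B_i(n)-B_i(T)\ge\eta(v_n-v_T)/4\ge\eta v_n/8\ge8 .$$

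Apply Lemma 4.3(c) with $y_n=8$. ∎

### A.4 Proofs for Section 5.1

**Proof of Theorem 5.1.** Here $B(n)=\frac\eta2\log(1+v_n)\in[\eta v_n/4,\eta v_n/2]$, and (8) gives $\bar\xi\le C/\eta$.

*Lock-in cost.* Define $\xi_i^\circ$ like $\xi_i$, but with the supremum restricted to $v_n\le1/\eta$. By time inversion,

$$\mathbb P(\xi_i\ne\xi_i^\circ)\le\mathbb P\big(W_i(u)\ge\eta u/4\text{ for some }u\ge1/\eta\big)\le e^{-\eta/32}.$$

By Cauchy–Schwarz, replacing $w$ by the maximizer $w^\circ$ of $\theta_i-\xi_i^\circ$ changes $\ell$ by $o(\eta^{-2})$.

By Brownian scaling, $\eta\xi_i^\circ$ has the law of the supremum of $W(u)-\frac{\eta^2}2\log(1+u/\eta^2)$ over the grid $u=\eta^2v_n\le\eta$. On compact sets, the mesh tends to zero and the subtracted term tends uniformly to $u/2$. On the whole grid, that term is at least $u/4$. Recall that $\sup_{u\ge0}[W(u)-\mu u]$ is exponential with rate $2\mu$. So the variables $\eta\xi_i^\circ$ converge in law, with all moments, to independent unit exponentials $\mathcal E_i$.

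Condition on the paths on $[0,1/\eta]$. This fixes the $\xi_i^\circ$, and the $\theta_i$ become independent $\mathcal N(W_i(1/\eta),1-1/\eta)$ variables. Write $f_i$ and $F_i$ for their densities and distribution functions. The event that $i$ is best and $w^\circ=j\neq i$ contributes the conditional loss

$$\int_0^{(\xi_i^\circ-\xi_j^\circ)^+}y\int f_j(x)f_i(x+y)\prod_{l\ne i,j}F_l\big(\min\{x+y,\ x-\xi_j^\circ+\xi_l^\circ\}\big)\,dx\,dy .$$

The inner integral is bounded. It converges in probability to $\int\varphi^2\Phi^{K-2}$, uniformly over the range of $y$. Since $\mathbb E(\mathcal E_i-\mathcal E_j)_+^2=1$, summing over ordered pairs gives $\eta^2\ell\to M_K/2$.

*Exploration cost.* Fix $\rho>0$. By (6), the terms of (4) with $n\ge\rho\eta$ have total absolute value at most

$$C\big(\eta/\rho+\log H+\sqrt H/\eta\big).\tag{9}$$

The last two terms are $o(\eta+H/\eta^2)$, because $\eta+H/\eta^2\ge H^{1/3}$.

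For the terms with $n<\rho\eta$, fix Brownian paths with distinct $\theta_i$ and let $\eta\to\infty$. Every $\xi_j$ tends to zero, so $w$ is eventually the best arm and $L_w\to\theta^*$. Since $m_i(n)\to\theta_i$, and $B(n)\to\infty$ for fixed $n$, for each $x>0$ we have

$$X_i(\lfloor x\eta\rfloor)\to\theta_i+\frac1{2x},\qquad\min_{n\le x\eta}X_i(n)\to\theta_i+\frac1{2x}.$$

For an arm with $\Delta_i=\theta^*-\theta_i>0$, (3) now gives $N_i/\eta\to1/(2\Delta_i)$.

Given $x<1/(2\Delta_i)$, choose $x'>0$ with $1/(2x')<1/(2x)-\Delta_i$. Eventually every $X_j(\lfloor x'\eta\rfloor)$ is below $\min_{n\le x\eta}X_i(n)$. The first $\lfloor x\eta\rfloor$ pulls of $i$ then occur by time $(x+Kx')\eta=o(H)$, so their discount factors tend to one.

Consequently, the pathwise contribution of arm $i$ over $n<\rho\eta$, divided by $\eta$, tends to $\min\{\rho\Delta_i,1/2\}$. It is bounded in absolute value by $(\rho+1)(\theta^*-\min_j\theta_j)$. Apply dominated convergence, add (9), and let $\rho\to\infty$. This proves (5).

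*Optimization.* By (5), the infimum of the regret is $O(H^{1/3})$. Lemma A.2 with $d=1$ shows that regret of this order forces $\eta\asymp H^{1/3}$, where (5) applies. The bracket in (5) is minimized at $\eta^3=2M_KH/(K-1)$, with value $\frac34(K-1)\eta$. Finally, $\mathrm{Reg}(\pi^*)=o(H^{1/3})$. ∎

**Proof of Proposition 5.2.** Let $\eta_t=1/\lambda_t$, $k=\lceil H^{1/3}\rceil$ and $\mathcal T=\{t<T:\eta_t\ge100k\}$.

*Case 1: $|\mathcal T|\ge5k$.* With probability at least $c$, every path satisfies $\sup_{[0,1]}|W_j|\le2$ and $\theta_1\ge\theta^{-1}+1$. All posterior means then lie in $[-4,4]$.

Suppose that at a time in $\mathcal T$, arm 2 has fewer than $k$ pulls and arm 1 has at least $4k$. The bonus of arm 2 exceeds that of arm 1 by at least $100k(\frac1{4k}-\frac1{8k})>8$, so arm 1 is not pulled. Hence either arm 2 is pulled at least $k$ times before $T$, or arm 1 is pulled at most $4k$ times during $\mathcal T$. Either way there are at least $k$ suboptimal pulls before $T$, and $\mathrm{Reg}\ge ck$.

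*Case 2: $|\mathcal T|<5k$.* Let $n=(100k)^2$ and $\delta=\sqrt{v_n}$. At times $t<T$ outside $\mathcal T$, an arm with at least $n$ pulls has bonus below $\delta$. Define

$$A=\{|m_1(n)-m_2(n)|\le\delta,\ \ \theta_j\le\min\{m_1(n),m_2(n)\}\text{ for }j\ge3\},$$

and $G_j=\{\sup_{[0,v_n]}|W_j|\le\delta\}$. By independence and scaling, $\mathbb P(A\cap G_1\cap G_2)\ge c\delta$.

Let $E_1$ be the event that arm 1 does not receive its $(n+1)$st pull while arm 2 has fewer than $n$ pulls. Define $E_2$ symmetrically. At least one of them always holds, so we may assume $\mathbb P(A\cap G_2\cap E_1)\ge c\delta$.

This event depends on arm 1 only through $m_1(0),\dots,m_1(n)$. It is therefore independent of

$$F=\{W_1(v_n)\ge3\delta,\ \ W_1(v_n)-W_1(u)\le-4\delta\text{ for all }u\in[v_n/3,\,2v_n/3]\},$$

whose probability is a positive absolute constant by scaling.

On $A\cap G_2\cap E_1\cap F$, arm 1 is best by a margin of at least $\delta$. Yet for $2n\le l\le3n$ and $l'\ge n$,

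$$m_1(l)\le m_2(n)-3\delta\le m_2(l')-\delta .$$

So before time $T$, arm 1 can be pulled at counts in $[2n,3n]$ only during $\mathcal T$. Since $|\mathcal T|<n$, it receives at most $3n\le T/2$ pulls before $T$. Thus $\mathrm{Reg}\ge c\delta^2T\ge cH^{1/3}$. ∎

### A.5 Proofs for Section 5.2

**Proof of Theorem 5.3.** Constants here may depend on the distractors. Put $\alpha=1-\beta'$ and

$$U(\eta)=\begin{cases}\eta^{1/\alpha},&\beta'<1/2,\\ \eta^2\log H,&\beta'=1/2,\\ \eta^2H^{2\beta'-1},&\beta'>1/2.\end{cases}$$

All bonuses lie between $c\eta v_n^{1-\beta}$ and $C\eta v_n^\alpha$. For $\eta\ge1$, direct summation gives $\sum_n\gamma^n\min\{1,\eta^2v_n^{2\alpha}\}\le CU(\eta)$. Lemma 4.2 and (8) then give

$$\mathrm{Reg}\le C\big(U(\eta)+\log H\big)+CH\cdot\begin{cases}\eta^{-2/(1-2\beta)},&\beta<1/2,\\ e^{-c\eta^2},&\beta\ge1/2.\end{cases}\tag{10}$$

*A lower bound for large $\eta$.* Let $\eta_0=\eta_0(H)\to\infty$ satisfy $U(\eta_0)=o(H)$. If $\beta'=1/2$, suppose also that $\eta_0^2/\log H\to\infty$ and $\eta_0^2\le\sqrt H$. We claim that

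$$\mathrm{Reg}\ge cU(\eta_0)\qquad\text{for all }\eta\ge\eta_0.\tag{11}$$

Take an arm $i$ with exponent $\beta'$. There are constants $\epsilon\in(0,1)$ and $c_1>0$ such that $g_i(n)-\max_jg_j(T)\ge c_1v_n^\alpha$ whenever $n+1\le\epsilon H$. We apply Lemma 4.3(c) with $y_n=c_1\eta_0v_n^\alpha$.

- If $\beta'<1/2$, take $n_0+1=\lfloor(c_1\eta_0/8)^{1/\alpha}\rfloor=o(H)$. Then every $y_n\ge8$, so the probability condition holds and the sum equals $n_0+1$.
- If $\beta'=1/2$, take $n_0+1=\lfloor\epsilon H\rfloor$. By a union bound, the probability is at most $He^{-c_1^2\eta_0^2/8}\to0$. The sum is at least $c\eta_0^2\log(H/\eta_0^2)\ge cU(\eta_0)$.
- If $\beta'>1/2$, take the same $n_0$. The probability tends to zero because $\sup_{0<u\le1}W(u)/u^\alpha$ is almost surely finite for $\alpha<1/2$. The sum is at least $c\min\{H,\eta_0^2H^{1-2\alpha}\}$.

This proves (11).

*The case $\beta<1/2$.* Let $\eta_0$ solve $U(\eta_0)=H\eta_0^{-2/(1-2\beta)}$. It satisfies the conditions of (11), and (10) gives regret $O(U(\eta_0))$ at $\eta=\eta_0$.

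For $\eta\le\eta_0$, an arm with exponent $\beta$ has $B_i(n)\le\sqrt{v_n}$ at some $n\asymp\eta_0^{2/(1-2\beta)}$. Lemma 4.3(a) then gives $\mathrm{Reg}\ge cU(\eta_0)$. Together with (11), this shows that the infimum has order $U(\eta_0)$. Solving for $\eta_0$ gives the first three rows.

*The case $\beta\ge1/2$.* Taking $\eta^2=C\log H$ with a large constant in (10) gives the upper bounds in the last two rows. The lower bound in the fourth row is Proposition 2.1.

For the fifth row, let $\eta_0^2=\epsilon'\log H$. If $\eta\le\eta_0$, Lemma 4.3(b) gives $\mathrm{Reg}\ge cH^{1-C\epsilon'}$, which exceeds $H^{2\beta'-1}\log H$ for a small enough constant $\epsilon'>0$. If $\eta\ge\eta_0$, apply (11). ∎

**Proof of Theorem 5.4(a).** Put $Q=(H/d^2)^{1/3}$. Proposition 2.1 gives the lower bound $c\log^2H$, which suffices if $Q<64$. Otherwise Lemma A.2 gives $\mathrm{Reg}\ge cQ$, by its first bound when $\eta\le Q$ and by its second when $\eta\ge Q$.

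For the upper bound, let $\Lambda=C_0\sqrt{\log H}$ with $C_0$ large, $\eta=\max\{\Lambda,Q\}$ and $\omega=\eta/\Lambda\ge1$. Give each arm the variances $\kappa_{ij}=(\omega j)^{-2}$ for $1\le j<d$. By (2), with absolute constants,

$$B_i(n)\asymp\eta\sum_{j=0}^{d-1}\frac1{n+1+\omega^2j^2}.$$

At least $\min\{d,\sqrt{n+1}/\omega\}$ terms of this sum are at least $v_n/2$. Bounding the sum from above by its first term plus an integral, we obtain

$$c\min\{\eta dv_n,\ \Lambda\sqrt{v_n}\}\le B_i(n)\le C\big(\eta v_n+\Lambda\sqrt{v_n}\big).$$

The undershoot for the minimum of two bonuses is the maximum of their undershoots. So (8) gives $\bar\xi^2\le C(\eta d)^{-2}+C/H$. By Lemma 4.2,

$$\mathrm{Reg}\le C\big(H/(\eta d)^2+\eta+\Lambda^2\log H\big)\le C(Q+\log^2H).\qquad∎$$

**Proof of Theorem 5.4(b).** We choose variances whose information gain imitates the confidence bonus of Lai (1987). Fix $\epsilon\in(0,1)$, assume $\epsilon\log H>2$, and define

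$$h(p)=2\log^+\!\big(H/\max\{p,1\}\big)+\epsilon\log H\qquad(p>0).$$

Then $h\le3\log H$, the function $ph(p)$ is strictly increasing, and $\sqrt h$ is 1-Lipschitz in $\log p$. Define $p_j$ by $\frac4\pi\sqrt{p_jh(p_j)}=j$, and set $\kappa_{ij}=1/p_j$. These variances are summable, since $p_j\ge cj^2/\log H$.

For $x\ge1$,

$$\frac12\sum_j\frac1{x+p_j}=\frac12\int_0^\infty\frac{\lfloor\frac4\pi\sqrt{ph(p)}\rfloor}{(x+p)^2}\,dp=\frac{\sqrt{h(x)}+O(1)}{\sqrt x}.$$

The last step uses the substitution $p=xu$, the Lipschitz property, and $\int_0^\infty\sqrt u\,(1+u)^{-2}du=\pi/2$. Since $\frac1{n+1+p}\le\log(1+\frac1{n+p})\le\frac1{n+p}$, the bonus at $\eta=1$ satisfies

$$B(n)\ge\sqrt{v_n}\big(\sqrt{h(n+1)}-C\big)\quad(n\ge0),\qquad B(n)\le\frac{\sqrt{h(n)}+C}{\sqrt n}\quad(n\ge1).$$

Take $q=1-\epsilon/12$. For large $H$ and $q^{k+1}<v_n\le q^k$,

$$B(n)^2/q^k\ \ge\ h(n+1)-\tfrac\epsilon4\log H-C\sqrt{\log H}\ \ge\ 2\log^+(Hq^k)+\tfrac\epsilon2\log H .$$

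By (7), $\mathbb E\xi_i^2\le H^{-\epsilon/4}\sum_k\min\{q^k,1/H\}\le1/H$ for large $H$. The lock-in cost is therefore $O(1)$.

Now sum (6) with weights $\gamma^n$, using $a_{i,0}\le C$ for the initial terms. For $n\ge1$ we have $B(n)\le C\sqrt{(\log H)/n}$, so the two error terms in (6) contribute $O(\log^{3/2}H)$. Also, $\sum_{n\ge1}\gamma^n/n=\log H$ gives

$$\sum_{n\ge1}\gamma^nB(n)^2\le\sum_{1\le n\le H}\frac{2\log(H/n)}n+\epsilon\log^2H+O(\log^{3/2}H).$$

The first sum on the right is $\log^2H+O(\log H)$. Hence (4) gives

$$\mathrm{Reg}(\pi_1^{EFE})\le\tfrac12M_K(1+\epsilon)\log^2H+O(\log^{3/2}H).\tag{12}$$

Let $\epsilon$ tend to zero sufficiently slowly with $H$, and compare with the lower bound of Proposition 2.1. ∎
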